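# On the Limits of Solving Generalized Nash Equilibrium Problems via Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for jointly convex generalized Nash equilibrium problems need assumptions that keep them from stopping at a spurious local minimizer of their merit function. We ask how far a better merit function could weaken these assumptions. We allow any merit function with compact level sets that is computed from auxiliary variables and from $k$ evaluations of the game at continuously varying points. An evaluation reveals the payoffs, all their derivatives and all regularized best responses. The function is called exact if every local minimizer yields a normalized equilibrium. We prove that no finite $k$ gives an exact merit function for all smooth convex two-player games with a unique equilibrium, even with two variables per player. For variationally stable games with Lipschitz pseudo-gradient, we determine the worst case over compact convex feasible sets of dimension $d$: $d$ evaluations are necessary, and $d$ suffice with a lower semicontinuous merit function. The lower bounds use no complexity hypothesis, and they persist when the merit function is changed along a sequence of parameters.

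**Keywords.** Generalized Nash equilibrium problem, merit function, descent method, variational stability, lower bound.

**AMS Subject classification.** 90C33 - 91A10 - 90C60.

## 1 Introduction

We study the jointly convex generalized Nash equilibrium problem (GNEP). Each of $N$ players controls a block $x_i$ of a vector $x=(x_i,x_{-i})\in\mathbb R^n$. Player $i$ minimizes $\theta_i(\cdot,x_{-i})$ subject to the shared constraint $x\in X$. Throughout, $X$ is compact and convex, and $\theta_i$ is continuously differentiable and convex in $x_i$.

The Nikaido-Isoda function and the pseudo-gradient of the game are
$$\Psi(x,y)=\sum_{i=1}^N[\theta_i(x)-\theta_i(y_i,x_{-i})],\qquad F(x)=(\nabla_{x_i}\theta_i(x))_{i=1}^N .$$
A point $x^*\in X$ is a normalized Nash equilibrium (NNE) if $\Psi(x^*,\cdot)\le0$ on $X$. Equivalently [5], it solves the variational inequality $\mathrm{VI}(F,X)$:
$$\langle F(x^*),y-x^*\rangle\ge0\qquad\forall\,y\in X .$$

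The usual route to an optimization problem is the merit function
$$\psi_\alpha(x)=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|y-x\|^2\Big],\qquad\alpha\ge0,$$
which is nonnegative on $X$ and vanishes exactly at the NNE [9]. For $\alpha>0$ the maximizer is denoted by $y^\alpha(x)$. The difficulty is that $\psi_\alpha$ can have other local minimizers. Von Heusinger and Kanzow [10] excluded them by a strict monotonicity-type condition. Panicucci, Pappalardo and Passacantando [17] assumed instead that
$$\Psi(x,y^\alpha(x))+\langle\nabla_x\Psi(x,y^\alpha(x)),y^\alpha(x)-x\rangle\le0\qquad\forall\,x\in X,\ \alpha>0. \tag{1}$$
This allows spurious stationary points, but their method escapes from them by reducing $\alpha$, as in [20]. A recent method of Latafat, Tatarenko and Bemporad [13] uses $\psi_\alpha$ as a computable Lyapunov function, under a condition that implies monotonicity of $F$.

The lesson of [17] is that a failure of descent may be the fault of the merit function rather than of the game. One may therefore hope that more parameters, more derivatives or a few more best responses would handle every game with a unique equilibrium. A more modest target is the class of *variationally stable* games [14], for which some $x^*\in X$ satisfies
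$$\langle F(x),x-x^*\rangle>0\qquad\forall\,x\in X\setminus\{x^*\}. \tag{2}$$
Then $x^*$ is the only NNE. These games are easy in other respects. The distance to $x^*$ decreases along the projected gradient dynamics, and for Lipschitz $F$ approximate solutions can be computed in polynomial time [1].

We settle both questions in terms of the number $k$ of points at which a merit function evaluates the game.

- For smooth games with a unique equilibrium, no finite $k$ removes all spurious local minimizers. This holds already for two players with two variables each and no shared constraint.
- For variationally stable games with Lipschitz $F$, the least $k$ that works on every feasible set of dimension $d$ is exactly $d$.

Thus the number of evaluations must grow with the dimension even in a class where gradient play converges.

Several impossibility results are related to ours. Saari [18] bounded what iterative price mechanisms can achieve with local information. The obstructions in [15, 19] come from the topology of the equilibrium set, which here is a single point. Biggar, Papadimitriou and Piliouras [3] showed that locally tractable dynamics with a locally tractable Lyapunov function for all finite games would imply PPAD = CLS. Our model counts evaluations instead of time, and its bounds are unconditional. The first result above is a continuous counterpart of the black-box separation of PPAD from local search (see [4] and its references) and is related to the fixed point lower bounds of [11]. We know of no earlier lower bound of the second kind.

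Section 2 defines the admissible reformulations and gives examples. Section 3 proves the lower bounds, and Section 4 constructs a reformulation with $d$ evaluations.

## 2 Main definition

Consider games with the same feasible set $X$ and the same blocks of variables. Two games *agree near* $x$ if their values $\theta_i(y_i,x'_{-i})$ coincide for all $i$, all $y_i$, and all $x'$ in some neighbourhood of $x$. An evaluation at $x$ may reveal anything that such games have in common. This includes all derivatives of the payoffs at $x$, the whole function $\Psi(x,\cdot)$, and $y^\alpha(x)$ for every $\alpha$.

**Definition 2.1.** A *$k$-point reformulation* of a class $\mathcal G$ of games consists of a metric space $W$, a point $w^0\in W$ and, for each $\Gamma\in\mathcal G$,

- a merit function $\Theta_\Gamma:W\to\mathbb R\cup\{+\infty\}$,
- evaluation points $x^1_\Gamma,\dots,x^k_\Gamma:W\to X$,
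- an output $\xi_\Gamma:W\to X$,

with the following properties.

(R1) $\Theta_\Gamma(w^0)$ is finite, and the sets $\{\Theta_\Gamma\le c\}$, $c\in\mathbb R$, are compact.

(R2) The maps $x^j_\Gamma$ are continuous.

(R3) If $\Gamma,\Gamma'\in\mathcal G$ agree near $x^1_\Gamma(w),\dots,x^{j-1}_\Gamma(w)$, then $x^j_{\Gamma'}(w)=x^j_\Gamma(w)$. If they agree near all $k$ points, then $\Theta_{\Gamma'}(w)=\Theta_\Gamma(w)$ and $\xi_{\Gamma'}(w)=\xi_\Gamma(w)$.

The reformulation is *exact* if $\xi_\Gamma(w)$ is a NNE of $\Gamma$ whenever $w$ is a local minimizer of $\Theta_\Gamma$. Local minimizers are understood to have finite value.

The space $W$ may contain any number of auxiliary variables, and the points may be chosen adaptively. The dependence on the game need not be continuous or computable. The value $+\infty$ allows constraints, provided that a feasible point is known. Some compactness is needed, since a function without local minimizers would be exact vacuously.

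**Example 2.1.** Take $W=X$, $x^1(w)=\xi(w)=w$ and $\Theta=\psi_\alpha$. This is a one-point reformulation, and it is exact on the class considered in [10]. Any other continuous function of $x$, of derivatives of the payoffs at $x$ and of regularized best responses to $x$ also gives a one-point reformulation.

**Example 2.2.** The parameter reduction of [17] leads to an exact one-point reformulation of the games satisfying (1). Let $\rho>0$ be the diameter of $X$, and set
$$W=X\times[0,1],\qquad\Theta(x,\alpha)=\max\{\psi_\alpha(x),\alpha\rho^2\}.$$
By [17, Theorem 3.1], condition (1) gives
$$\langle\nabla\psi_\alpha(x),y^\alpha(x)-x\rangle\le-\psi_\alpha(x)+\alpha\rho^2/2\qquad(\alpha>0).$$
Suppose that $x$ is not a NNE. If $\psi_\alpha(x)<\alpha\rho^2$, then $\Theta$ decreases when $\alpha$ is reduced. If $\psi_\alpha(x)\ge\alpha\rho^2>0$, it decreases after a short step towards $y^\alpha(x)$ and a sufficiently small reduction of $\alpha$. If $\alpha=0$, it decreases when $\alpha$ is slightly increased.

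## 3 Lower bounds

Let $Y\subset\mathbb R^d$, $d\ge2$, be compact and convex and contain a closed ball of radius $r>0$. After translation and scaling, the ball is centred at $0$ and $\operatorname{diam}Y\le1$, so $r\le1/2$. Fix $k\ge1$ and put $\kappa=r/(8k)$.

We construct answers that can be given consistently at any $k$ points of $Y$ without ever showing a solution. The next definition is a metric version of a winning strategy in the existential pebble game [2, 12].

**Definition 3.1.** A *$k$-system* is a family $\mathcal H$ of maps $h:P\to\mathbb R^d$, where $P\subset Y$ and $|P|\le k+1$, which contains the empty map, is closed under restriction, and satisfies:

(S1) $\frac12\le\|h(p)\|\le1$ and $\langle h(p),p\rangle\ge-\kappa$ for all $p\in P$;

(S2) $\|h(p)-h(q)\|\le\omega(\|p-q\|)$, where $\omega$ is nondecreasing, independent of $h$, and $\omega(t)\to0$ as $t\downarrow0$;

(S3) if $|P|\le k$ and $z\in Y$, then $h$ has an extension in $\mathcal H$ to $P\cup\{z\}$.

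The system is *acute* if, in addition, $\|h(p)\|=1$ and $\langle h(p),h(q)\rangle\ge0$ for all $h$, $p$, $q$.

No continuous map on all of $Y$ satisfies (S1), because its variational inequality would have no solution. Nevertheless, $k$-systems exist.

**Proposition 3.1.** *If $k\le d-1$, there is an acute $k$-system.*

*Proof.* Put $\beta=1/(2k)$, $A=2k/\kappa$ and $K(t)=\exp(-At^\beta)$. Let $\mathcal H$ consist of all maps on at most $k+1$ points such that
$$\|h(p)\|=1,\qquad\langle h(p),p\rangle\ge-\kappa,\qquad\langle h(p),h(q)\rangle\ge K(\|p-q\|).$$
Then (S2) holds with $\omega(t)=(2At^\beta)^{1/2}$, and only (S3) needs proof. The case $P=\emptyset$ is clear. Let $1\le|P|\le k$, $z\in Y\setminus P$, and $t_p=\|z-p\|\in(0,1]$.

Let $f(x)=\sum_{p\in P}\nu_pK(\|x-p\|)$ with $\nu_p\ge0$. We claim that
$$f(q)\ge(1+t_q/\kappa)\,f(z)\quad\text{for some }q\in P. \tag{3}$$
Write $a_p=\nu_pK(t_p)$, and let $q$ attain $M=\max_p a_pt_p^{\beta-1}$. By concavity,
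$$\|p-q\|^\beta\le(t_p+t_q)^\beta\le t_p^\beta+\beta t_p^{\beta-1}t_q .$$
We use this for $p\ne q$, together with $e^s\ge1+s$, to obtain
$$f(q)\ge\sum_pa_p\big[1+A(t_p^\beta-\|p-q\|^\beta)\big]\ge f(z)+At_qM(1-k\beta).$$
Since $f(z)=\sum_p a_p\le kM$ and $A(1-k\beta)=k/\kappa$, (3) follows.

Now consider the feasible linear program
$$\min_{c\ge0}\ \sum_{q\in P}c_q(1+t_q/\kappa)\quad\text{s.t.}\quad\sum_{q\in P}c_qK(\|p-q\|)\ge K(t_p)\quad\forall\,p\in P.$$
Its dual maximizes $f(z)$ over $\nu\ge0$ subject to $f(q)\le1+t_q/\kappa$ for all $q\in P$. By (3), the optimal value is at most $1$.

Take an optimal $c$ and put $v=\sum_qc_qh(q)$, so that $\|v\|\le1$. Since $|P|<d$, there is a unit vector $b$ orthogonal to all the $h(q)$. Choose its sign so that $\langle b,z\rangle\ge0$, and define
$$h(z)=v+(1-\|v\|^2)^{1/2}\,b .$$
This is a unit vector. The constraints of the program give $\langle h(z),h(p)\rangle\ge K(t_p)$, and
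$$\langle h(z),z\rangle\ge\sum_qc_q\langle h(q),z\rangle\ge-\sum_qc_q(\kappa+t_q)\ge-\kappa.\qquad\square$$

Answering in a new orthogonal direction is a classical device [16]. Inequality (3), a finite analogue of the maximum principle of potential theory, allows it to be repeated indefinitely with a fixed modulus of continuity.

**Proposition 3.2.** *For every $k$, there is a $k$-system.*

*Proof.* Fix three unit vectors with sum zero and call them colours. At each $z$, some colour $c$ satisfies $\langle c,z\rangle\ge0$. Put $\tau=\kappa/[2(k+1)(2k+1)]$.

A *painting* is a list of layers $(u_1,c_1),\dots,(u_m,c_m)$, where $c_i$ is a colour and $u_i:Y\to[0,1]$ is $(1/\tau)$-Lipschitz, such that
$$u_j(z)>0\ \Longrightarrow\ \langle c_j,z\rangle\ge-\kappa\ \text{ and }\ u_i(z)\in\{0,1\}\ \text{ for all }i<j. \tag{4}$$
Its field is $f_m$, where $f_0=0$ and $f_i=(1-u_i)f_{i-1}+u_ic_i$. The field is $(2m/\tau)$-Lipschitz.

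Call $z$ *covered* if some $u_i(z)=1$. By (4), at most one layer after the last such $i$ is positive at $z$. Hence at most two layers determine $f_m(z)$, which is a convex combination of their colours and satisfies (S1).

Let $\mathcal H$ consist of the restrictions of fields of paintings with at most $3k+1$ layers to sets of at most $k+1$ covered points. Again only (S3) remains.

Let $|P|\le k$ and $Q=P\cup\{z\}$. Delete all layers except the $m\le2k$ that determine the values on $P$. For $i=0,\dots,m$, let $\chi_i(x)$ be the truncation to $[0,1]$ of
$$m+1-i-\operatorname{dist}(x,Q)/\tau .$$
Each $\chi_i$ equals $1$ on $Q$, and $\chi_j(x)>0$ implies $\chi_i(x)=1$ for $i<j$. Replacing $u_i$ by $\min\{u_i,\chi_i\}$ therefore preserves (4) and the values on $P$.

The set $\{x\in Y:\chi_0(x)>0\}$ has at most $k+1$ components, each of diameter at most $\kappa$. For each component $O$, insert at the beginning of the list the layer $\chi_0\mathbf 1_O$, with a colour whose inner product with some point of $O$ is nonnegative. These functions are $(1/\tau)$-Lipschitz because $Y$ is convex. They are positive on disjoint sets, and they equal $0$ or $1$ wherever an old layer is positive. So (4) holds. The new painting has at most $3k+1$ layers, covers $Q$, and has the same values on $P$. $\square$

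A $k$-system prescribes only values at points, whereas an evaluation reveals a whole germ. The next lemma bridges this gap without any loss in $k$.

Fix a $k$-system $\mathcal H$. An *$\varepsilon$-patch* is a pair $(D,E)$, with $D\subset Y$ compact and $E\in C^\infty(\mathbb R^d,\mathbb R^d)$, for which there is $h:P\to\mathbb R^d$ in $\mathcal H$, with $1\le|P|\le k$, such that
$$\forall\,z\in D\ \ \exists\,p\in P:\qquad\|z-p\|\le\varepsilon,\quad\|E(z)-h(p)\|\le\varepsilon. \tag{5}$$

**Lemma 3.1.** *For every $\varepsilon>0$ there is a finite nonempty set $\mathcal P$ of $\varepsilon$-patches with the following property. Given $(D,E)\in\mathcal P$ and $Z\subset Y$ with $1\le|Z|\le k$, there is $(D',E')\in\mathcal P$ such that $Z$ lies in the interior of $D'$ relative to $Y$, and $E'=E$ near each point of $Z\cap D$.*

*Proof.* Let $\delta>0$, and let $V$ be a maximal $(\delta/2)$-separated subset of $Y$. For $z\in Y$, the set $V(z)=\{v\in V:\|v-z\|\le\delta\}$ is nonempty and has at most $5^d$ elements. Choose smooth functions $\rho_v\ge0$, compactly supported in the open balls of radius $\delta$ about $v\in V$, with $\sum_v\rho_v=1$ on $Y$.

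*Construction.* Consider any sequence $Z_1,Z_2,\dots$ of nonempty subsets of $Y$ with at most $k$ elements. Put $S_0=\emptyset$ and $S_s=\bigcup_{z\in Z_s}V(z)$. The *birth* of $v\in S_s$ is the least $b$ such that $v\in S_b\cap\dots\cap S_s$. Order $S_s$ from oldest to youngest by birth, breaking ties by a fixed order on $V$. Let $T_s$ consist of the oldest element of each $V(z)$, $z\in Z_s$.

We define $h_s\in\mathcal H$ on $T_s$ inductively, starting from the empty map. Give each $q\in T_{s+1}\cap S_s$ an *anchor* $\pi(q)\in T_s$ within distance $2\delta$, with $\pi(q)=q$ if $q\in T_s$. Restrict $h_s$ to the anchors. Then extend it to the elements of $T_{s+1}$ one at a time. After each extension, keep only the elements already treated and the anchors of those not yet treated. At most $k$ points are kept, so (S3) always applies. For $q\in T_{s+1}\cap S_s$ we obtain
$$\|h_{s+1}(q)-h_s(\pi(q))\|\le\omega(2\delta),\qquad h_{s+1}(q)=h_s(q)\ \text{ if }q\in T_s. \tag{6}$$

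When $v$ is born at stage $b$, choose $q\in T_b$ within $2\delta$ of $v$. Give $v$ a label $\ell(v)$ within $\delta$ of $h_b(q)$, taken from a fixed finite $\delta$-net of the unit ball. The label is kept as long as $v$ stays in $S_s$. For $s\ge1$ define
$$D_s=\{z\in Y:\|z-v\|\ge\delta\ \ \forall\,v\in V\setminus S_s\},\qquad E_s=\sum_{v\in S_s}\rho_v\,\ell(v).$$
Let $\mathcal P$ be the set of all pairs $(D_s,E_s)$ that arise from some sequence and some choices. It is finite.

*Extension property.* Continue a sequence producing $(D,E)=(D_s,E_s)$ with $Z_{s+1}=Z$. Points of $Z$ have distance greater than $\delta$ from $V\setminus S_{s+1}$, so they are relatively interior to $D_{s+1}$. If $z\in Z\cap D_s$ lies in the support of $\rho_v$, then $v\in S_s\cap S_{s+1}$ and its label is unchanged. Hence $E_{s+1}=E_s$ near $z$.

*Accuracy.* Let $v\in S_t$ have birth $b$. For $b\le s\le t$, let $C_s$ be the set of points joined to $v$ by a chain in $S_s$ whose steps have length at most $2\delta$ and whose members are at least as old as $v$. Then $C_{s+1}\subset C_s$. Since $S_s$ is covered by $k$ balls of radius $\delta$, all of $C_s$ lies within $4k\delta$ of $v$.

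The oldest element $p_s$ of $C_s$ belongs to $T_s$. Indeed, it lies in some $V(z)$ with $z\in Z_s$, and an older element of $V(z)$ would also belong to $C_s$.

If $p_{s+1}=p_s$, then $h_{s+1}(p_{s+1})=h_s(p_s)$ by (6). Otherwise $C_{s+1}$ is strictly smaller than $C_s$, which happens at most $k5^d$ times. In that case (6) and (S2) give
$$\|h_{s+1}(p_{s+1})-h_s(p_s)\|\le2\,\omega(10k\delta).$$
Adding the error at birth, we find
$$\|\ell(v)-h_t(p_t)\|\le\delta+(2k5^d+1)\,\omega(10k\delta).$$
For $z\in D_t$, the vector $E_t(z)$ is a convex combination of labels $\ell(v)$ with $\|v-z\|<\delta$. The corresponding points $p_t$ lie within $5k\delta$ of $z$, so their $h_t$-values differ by at most $\omega(10k\delta)$. Thus (5) holds with $h=h_t$ when $\delta$ is small, uniformly over all sequences. $\square$

**Lemma 3.2.** *If $\varepsilon$ is small enough, every $\varepsilon$-patch $(D,E)$ has two completions $G\in C^\infty(\mathbb R^d,\mathbb R^d)$ with the following properties: $G=E$ near $D$; $\mathrm{VI}(G,Y)$ has a unique solution $a$; and $G(z)=z-a$ near $a$. The two solutions are at least $r/2$ apart. If $\mathcal H$ is acute, one can also ensure that*
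$$\langle G(z),z-a\rangle>0\qquad\forall\,z\ne a. \tag{7}$$

*Proof.* Let $h$ and $P$ be as in (5).

*Case 1: $\mathcal H$ is acute.* Let $u$ be the unit vector in the direction of $\sum_ph(p)$. Then $\langle u,h(p)\rangle\ge1/k$ for all $p$. Take $a=-ru$ or $a=-ru/2$. In both cases $\langle h(p),p-a\rangle\ge3\kappa$. For $\varepsilon\le\kappa$, (5) gives $\langle E(z),z-a\rangle\ge\kappa$ on $D$.

Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near $D$ and has compact support in $\{z:\langle E(z),z-a\rangle>0\}$. Then $G(z)=\chi(z)E(z)+(1-\chi(z))(z-a)$ has all the required properties.

*Case 2: $\mathcal H$ is arbitrary.* Take $\varepsilon$ such that $32k^2\varepsilon<r$ and $\varepsilon+\omega(4k\varepsilon)<r/8$. Consider a diameter of the ball of radius $r/2$ about $0$. Each of its two outer quarters contains a point at distance greater than $4k\varepsilon$ from $P$. Let $a$ be either of these two points.

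Set $G(z)=z-a$ outside the open $2\varepsilon$-neighbourhood of $P$. Let $O$ be a component of that neighbourhood. It has diameter at most $4k\varepsilon<r/8$ and contains some $c\in P$. The open set
$$\Omega=\{g\ne0:\langle g,c\rangle>-\tfrac34r\|g\|\}$$
is connected because $d\ge2$. If $z\in O\cap Y$ and $g\in\Omega$, then $y=-rg/\|g\|\in Y$ satisfies $\langle g,y-z\rangle<0$. It therefore suffices to define $G$ on $O$ with values in $\Omega$.

By (S1), $\Omega$ contains the open ball of radius $r/8$ about $h(c)$. By (5) and (S2), this ball contains $E(D\cap O)$. The set $\Omega$ also contains $z-a$ whenever $\|z-c\|\le4k\varepsilon$, since then $z\ne a$ and
$$\langle z-a,c\rangle\ge\langle z-a,a+c-z\rangle\ge-\tfrac58r\|z-a\|.$$
Take a smooth path $\gamma:[0,1]\to\Omega$ from $c-a$ to $h(c)$. Choose smooth $[0,1]$-valued cutoffs $\chi_1,\chi_2,\chi_3$, compactly supported in $O$, such that $\chi_i=1$ on the support of $\chi_{i+1}$. We require also that $\chi_3=1$ near $D\cap O$, and that $\|E-h(c)\|<r/8$ on the support of $\chi_3$. On $O$ put
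$$G(z)=(1-\chi_1(z))(z-c)+\gamma(\chi_2(z))+\chi_3(z)\,(E(z)-h(c)).$$
This map takes values in $\Omega$, equals $E$ near $D\cap O$, and equals $z-a$ near the boundary of $O$. $\square$

We can now prove the lower bounds. Write $\Delta_Y=\{(z,z):z\in Y\}$.

**Theorem 3.1.** *Let $Y\subset\mathbb R^d$, $d\ge2$, be compact and convex and contain a ball of radius $r$. Let $X=Y\times Y$ or $X=\Delta_Y$. For every $k\ge1$ there is a finite set $\mathcal G_k$ of two-player games on $X$ such that:*

*(a) each game has $C^\infty$ payoffs, strongly convex in the player's own variable, and exactly one NNE;*

*(b) for every $k$-point reformulation of $\mathcal G_k$, there are $\Gamma\in\mathcal G_k$ and a local minimizer $w$ of $\Theta_\Gamma$ whose output is at distance at least $r/4$ from the NNE of $\Gamma$;*

*(c) if $k\le d-1$, all games in $\mathcal G_k$ are variationally stable.*

*Proof.* Take a $k$-system, acute if $k\le d-1$. Choose $\varepsilon$ by Lemma 3.2 and $\mathcal P$ by Lemma 3.1. For each of the two completions $G$ of each patch, include in $\mathcal G_k$ the game
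$$\theta_1(x)=\langle G(x_2),x_1\rangle+\frac\Lambda2\|x_1-x_2\|^2,\qquad\theta_2(x)=\frac\Lambda2\|x_1-x_2\|^2,$$
where $\Lambda>0$ is a common constant. At a NNE we have $x_1=x_2$, either by the constraint or by the optimality of player 2. The remaining condition is $\mathrm{VI}(G,Y)$. Hence the only NNE is $x^*=(a,a)$, which proves (a).

In the acute case, (7) and the form of $G$ near $a$ show that $\|G(z)\|^2/\langle G(z),z-a\rangle$ is bounded on $Y\setminus\{a\}$. Choose $\Lambda$ above these finitely many bounds. Then
$$\begin{aligned}\langle F(x),x-x^*\rangle&=\langle G(x_2),x_2-a\rangle+\langle G(x_2),x_1-x_2\rangle+\Lambda\|x_1-x_2\|^2\\&\ge\tfrac12\langle G(x_2),x_2-a\rangle+\tfrac\Lambda2\|x_1-x_2\|^2,\end{aligned}$$
which proves (c).

To prove (b), call $x_2$ the *location* of an evaluation point $x$. Two of our games agree near $x$ if their maps $G$ coincide near its location. For a patch $\sigma=(D,E)\in\mathcal P$, let $W_\sigma$ be the set of $w$ whose $k$ locations, for a game of $\sigma$, all lie in $D$. It is closed by (R2). By (R3), the two games of $\sigma$ give the same set $W_\sigma$. On it they have the same evaluation points, the same output, and the same merit value, which we denote by $\Theta_\sigma$.

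Some $W_\sigma$ contains $w^0$. Indeed, suppose that the first $j-1$ locations at $w^0$ lie in $D$, and apply Lemma 3.1 to the first $j$ locations. By (R3), these $j$ locations are unchanged for the games of the new patch, and they lie in $D'$. The assertion follows by induction on $j$.

By (R1) and the finiteness of $\mathcal P$, the minimum
$$m^*=\min\{\Theta_\sigma(w):\sigma\in\mathcal P,\ w\in W_\sigma\} \tag{8}$$
is finite and is attained, say at $(\sigma,w)$. Apply Lemma 3.1 to the $k$ locations of $w$, obtaining a patch $\sigma'$. By (R3), the locations are unchanged and $\Theta_{\sigma'}(w)=m^*$. They are now relatively interior to $D'$, so $W_{\sigma'}$ is a neighbourhood of $w$ by (R2).

By (8), $w$ is a local minimizer for both games of $\sigma'$. These games have the same output at $w$, while their equilibria are at least $r/2$ apart. This proves (b). $\square$

Two natural ways to leave a local minimizer are to change a parameter, as in [17], and to take a step of finite length, as in [13]. The obstruction extends to both.

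**Theorem 3.2.** *In the setting of Theorem 3.1, the following hold.*

*(a) For every sequence of $k$-point reformulations of $\mathcal G_k$, there is one game in $\mathcal G_k$ for which infinitely many of them have a local minimizer whose output is at distance at least $r/4$ from the NNE.*

*(b) Consider a $k$-point reformulation of $\mathcal G_{2k+m}$ and a step rule $T_\Gamma:W\to W$. Suppose that $T_\Gamma(w)$ is determined, in the sense of (R3), by the $k$ evaluations at $w$ and $m$ further adaptive evaluations. Neither $T_\Gamma$ nor the further points need be continuous. Then there are a game $\Gamma$ and a point $w$ of finite value, whose output is at distance at least $r/4$ from the NNE, such that $\Theta_\Gamma(T_\Gamma(w))\ge\Theta_\Gamma(w)$.*

*Proof.* Part (a) follows from Theorem 3.1 because $\mathcal G_k$ is finite.

For (b), use the patches constructed for $2k+m$ points, and let $(\sigma,w)$ attain (8). Starting from the $k$ locations of $w$, add one at a time the $m$ further locations and then the $k$ locations of $w'=T_\Gamma(w)$. Apply Lemma 3.1 at each addition, as in the induction for $w^0$. The final patch $\sigma'$ satisfies $w,w'\in W_{\sigma'}$ and $\Theta_{\sigma'}(w)=m^*\le\Theta_{\sigma'}(w')$. For one of its two games, the NNE is at distance at least $r/4$ from the output at $w$. $\square$

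**Remark 3.1.** The results remain true if evaluation points may lie outside $X$, as they do for unconstrained merit functions. By finiteness and compactness, there is one $\delta'>0$ such that all coincidences of maps used above hold on balls of radius $\delta'$. Let $\Pi_Y$ be the projection onto $Y$. Choose a smooth map $\pi$ that is the identity on $Y$ and is uniformly within $\delta'/2$ of $\Pi_Y$. Replace each $G$ by $G\circ\pi$, and take $\Pi_Y(x_2)$ as the location of $x$. The proofs are unchanged.

**Remark 3.2.** The payoffs in $\mathcal G_k$ are smooth, but no bound on their derivatives uniform in $k$ is claimed. Theorem 3.1 cannot hold for real analytic payoffs, which are determined by a single germ.

## 4 An optimal reformulation

Let $X$ have dimension $d\ge1$. We identify its affine hull with $\mathbb R^d$ and replace $F$ by its orthogonal projection onto this space. This changes neither the NNE nor condition (2). We write $N_X(y)$ for the normal cone and $\Pi_X$ for the projection.

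Under (2), each evaluation gives a half-space containing $x^*$. Following an idea of Haugazeau [8], progress can be measured by a quadratic function optimized over the intersection of these half-spaces. With $d+1$ points, one half-space is redundant and its point is free to move, much as a spare unit is in [7]. We save the last point by sliding along an edge of the intersection. This saving is analogous to Fenchel's improvement [6] of Carathéodory's theorem for connected sets.

For $z=(z^1,\dots,z^d)\in X^d$ put $g^i=F(z^i)$, $\bar z=\frac1d\sum_iz^i$, and
$$R(z,y)=\frac1d\sum_{i=1}^d\|z^i-y\|^2-2\|y\|^2,\qquad\nabla_yR(z,y)=-2(y+\bar z).$$
A *certificate* for $z$ is a pair $(y,\lambda)\in X\times\mathbb R^d_+$ such that

(C1) $\nabla_yR(z,y)-\sum_i\lambda_ig^i\in N_X(y)$;

(C2) $\lambda_i\langle g^i,y-z^i\rangle\ge0$ for all $i$;

(C3) some $\lambda_i$ is zero, or $y\in\{z^1,\dots,z^d\}$.

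The pair $(\Pi_X(-\bar z),0)$ is always a certificate. If no $z^i$ is a NNE, define
$$\Theta(z)=\min\{R(z,y):(y,\lambda)\text{ is a certificate for }z\},\qquad\xi(z)=z^1. \tag{9}$$
Otherwise let $\Theta(z)=\min_{X^d\times X}R-1$, and let $\xi(z)$ be the first $z^i$ that is a NNE. Both $\Theta(z)$ and $\xi(z)$ depend only on $z$ and $g^1,\dots,g^d$.

**Theorem 4.1.** *With $W=X^d$ and evaluation points $z^1,\dots,z^d$, this is an exact $d$-point reformulation of the variationally stable games on $X$ whose pseudo-gradient is Lipschitz on $X$.*

*Proof.* Conditions (C1) and (C2) give
$$\sum_i\lambda_i\langle g^i,z^i-x^*\rangle\le\langle\nabla_yR(z,y),y-x^*\rangle .$$
By (2), the multipliers are therefore locally bounded on the set where no $z^i$ equals $x^*$. Since (C1)–(C3) are closed conditions, the minimum in (9) is attained and $\Theta$ is lower semicontinuous on that set. Elsewhere $\Theta$ takes its least value. Thus (R1) holds, and (R2) and (R3) are clear.

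Fix $z$ with all $z^i\ne x^*$. We must show that $z$ is not a local minimizer. Put
$$C_i(z)=\{y'\in X:\langle g^l,y'-z^l\rangle\le0\ \ \forall\,l\ne i\}.$$
The point $x^*$ satisfies these inequalities strictly. The optimality conditions for maximizing $R(z,\cdot)$ over $C_i(z)$ thus yield a certificate with $\lambda_i=0$. Hence
$$\Theta(z)\le\max_{y'\in C_i(z)}R(z,y'), \tag{10}$$
and the same holds at all nearby tuples. Moreover, an optimal certificate $(y,\lambda)$ satisfies
$$R(z,y')\le\Theta(z)+\sum_l\lambda_l\langle g^l,y'-z^l\rangle-\|y'-y\|^2\qquad\forall\,y'\in X. \tag{11}$$

We distinguish three cases. In each, $z_t$ is obtained from $z$ by replacing one point $z^j$ with a point $u$ that tends to $z^j$ as $t\downarrow0$. We show that $\Theta(z_t)<\Theta(z)$ for small $t>0$.

*Case 1. Some optimal certificate has $\lambda_j=0$ and $z^j\ne y$.* Let $e=y-z^j$ and $u=z^j+te$. For every $y'$,
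$$\|u-y'\|^2-\|z^j-y'\|^2\le-2t(1-t)\|e\|^2+\|y'-y\|^2 .$$
Since $C_j(z_t)=C_j(z)$, (10) and (11) give
$$\Theta(z_t)\le\Theta(z)-2t(1-t)\|e\|^2/d .$$

*Case 2. Some optimal certificate has $\lambda_i=0$ and $z^j=y$, with $j\ne i$.* Let $u=\Pi_X(y-tg^j)$ and $s=\|u-y\|$. Then $s>0$, because $y$ is not a NNE. Let $L$ be a Lipschitz constant of $F$.

Take $y'\in C_i(z_t)$ and put $q=y'-u$. Since $\langle F(u),q\rangle\le0$, we have $\langle g^j,q\rangle\le Ls\|q\|$. The projection inequality gives
$$\langle g^j,u-y\rangle\le-s^2/t,\qquad\langle y-u,q\rangle\le t\langle g^j,q\rangle\le tLs\|q\|.$$
Consequently
$$\langle g^j,y'-y\rangle\le Ls\|q\|-s^2/t,\qquad\|y'-y\|^2\ge\|q\|^2+s^2-2tLs\|q\|.$$
Using (11), we obtain
$$\begin{aligned}R(z_t,y')-\Theta(z)&\le\lambda_j\langle g^j,y'-y\rangle-(1+\tfrac1d)\|y'-y\|^2+\tfrac1d\|q\|^2\\&\le-\|q\|^2-(1+\lambda_j/t)s^2+(\lambda_j+4t)Ls\|q\|\\&\le-s^2\big[1+\lambda_j/t-(\lambda_j+4t)^2L^2/4\big].\end{aligned}$$
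The bracket is positive for small $t$, whether or not $\lambda_j$ vanishes. The conclusion follows from (10).

*Case 3. Neither of the previous cases occurs.* Let $(y,\lambda)$ be optimal. By (C3) and the failure of Case 1, $y=z^j$ for some $j$. By the failure of Case 2, $\lambda_i>0$ for all $i\ne j$. Hence, for every $i$,
$$\langle g^i,y-z^i\rangle\ge0\quad\text{and}\quad\langle g^i,x^*-y\rangle<0 .$$
Write $p=\nabla_yR(z,y)$. Every representation of $p$ as below now gives an optimal certificate, so
$$p=\sum_i\mu_ig^i+\nu,\quad\mu\ge0,\quad\nu\in N_X(y)\quad\Longrightarrow\quad\mu_i>0\ \ \forall\,i\ne j. \tag{12}$$

We claim that a relation
$$\sum_{i\ne j}\beta_ig^i=\beta_jg^j+\nu,\qquad\beta_j\ge0,\quad\nu\in N_X(y),$$
forces $\beta=0$ and $\nu=0$. If $\beta_i>0$ for some $i\ne j$, we can use a multiple of the relation to reduce one of the multipliers $\lambda_i$, $i\neq j$, to zero while keeping the others nonnegative. This contradicts (12). So $\beta_i\le0$ for all $i\ne j$, and taking the inner product with $x^*-y$ proves the claim.

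It follows that the vectors $g^i$, $i\ne j$, span a hyperplane. This hyperplane does not meet the set of vectors $\beta_jg^j+\nu$ with $\beta_j\ge0$, $\nu\in N_X(y)$ and $(\beta_j,\nu)\ne(0,0)$. That set is convex, because $X$ has nonempty interior and so $N_X(y)$ contains no line. Therefore a unit normal $e$ of the hyperplane satisfies
$$\langle g^j,e\rangle<0,\qquad\langle\nu,e\rangle<0\quad\forall\,\nu\in N_X(y)\setminus\{0\}.$$
In particular $\langle p,e\rangle\le0$, and $u=y+te\in X$ for small $t>0$.

The vectors $g^1,\dots,g^d$ form a basis. Write $p=\sum_i\mu_ig^i$. Then $\mu_j=\langle p,e\rangle/\langle g^j,e\rangle\ge0$. Also $\mu_i>0$ for $i\ne j$, since otherwise a convex combination of this representation with the one given by $\lambda$ would contradict (12).

Now expand
$$\nabla_yR(z_t,u)=p-2t(1+\tfrac1d)\,e$$
in the basis with $g^j$ replaced by $F(u)$. For small $t>0$, the coefficients with $i\ne j$ are positive by continuity. The $j$-th coefficient is positive too, as one sees by taking the inner product with $e$. Moreover $\langle g^i,u-z^i\rangle=\langle g^i,y-z^i\rangle\ge0$ for $i\ne j$. Thus $u$ and these coefficients form a certificate for $z_t$, and
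$$\Theta(z_t)\le R(z_t,u)=\Theta(z)+t\langle p,e\rangle-(1+\tfrac1d)t^2<\Theta(z).\qquad\square$$

Since $\Delta_Y$ has dimension $d$, Theorems 3.1 and 4.1 give the exact threshold.

**Corollary 4.1.** *Let $d,k\ge1$. The variationally stable games with Lipschitz pseudo-gradient admit an exact $k$-point reformulation on every compact convex feasible set of dimension $d$ if and only if $k\ge d$.*

**Remark 4.1.** The same proofs apply to variational inequalities, with an evaluation revealing the germ of the operator. For Lipschitz operators satisfying (2), the threshold is $d$ on every convex body in $\mathbb R^d$. For games, our sharp example uses the shared constraint $x_1=x_2$ and concerns the normalized equilibrium. For standard two-player Nash games on $Y\times Y\subset\mathbb R^n$, we obtain only that the threshold lies between $n/2$ and $n$.

**Remark 4.2.** The function (9) is only shown to be lower semicontinuous. One more evaluation gives continuity wherever no $z^i$ is the equilibrium. Use $d+1$ points, average over them in $R$, and replace (9) by
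$$\max\{R(z,y):y\in X,\ \langle F(z^i),y-z^i\rangle\le0,\ i=1,\dots,d+1\}.$$
Continuity follows because $x^*$ satisfies the inequalities strictly. By Carathéodory's theorem, some multiplier $\lambda_j$ can be taken equal to zero. The computation of Case 1 applies if $z^j\ne y$, and that of Case 2 applies if $z^j=y$. Hence this reformulation is exact as well.
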